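\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\p}{\mathbf p}
\newcommand{\q}{\mathbf q}
\newcommand{\one}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Space Cost of Replicable Distribution Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

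\begin{document}
\maketitle

\begin{abstract}
Diakonikolas, Gao, Kane, Liu and Ye studied $\rho$-replicable distribution testers that avoid the generic $\rho^{-2}$ overhead in samples. Their bounds mirror those for testing with failure probability $\exp(-\rho^{-2})$, and they asked whether a generic reduction explains this. We prove two limits on such results for testers that read their samples once. First, no reduction preserves both samples and space. We construct a property whose high-probability tester uses $\mathrm{poly}(1/\rho)$ bits of memory, while every replicable tester with comparably many samples needs $\exp(\Omega(\rho^{-2}))$ bits. Second, we determine the memory--sample tradeoffs of replicable uniformity, closeness and independence testing up to logarithmic factors. For all three problems, the factor $\rho^{-2}$ that can be avoided in samples must be paid in memory.
\end{abstract}

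\section{Introduction}

A statistical procedure is replicable if running it again on fresh data, with the same random seed, usually gives the same answer.

\begin{definition}[Replicability \cite{ILPS22}]
An algorithm $A$ with seed $r$ is $\rho$-replicable if $\Pr[A(X;r)\ne A(X';r)]\le\rho$ for every distribution $\p$, where $X,X'$ are independent sequences of i.i.d.\ samples from $\p$.
\end{definition}

Any test becomes replicable if one runs it $O(\rho^{-2})$ times and compares the fraction of accepting runs with a random threshold \cite{ILPS22,AAC25}. This multiplies the number of samples by $\rho^{-2}$, but adds only a counter to the memory. For the basic problems of distribution testing, far fewer samples suffice. Up to logarithmic factors, the known bounds for uniformity, closeness and independence are
\begin{gather*}
m_U(n)=\frac{\sqrt n}{\eps^2\rho}+\frac1{\eps^2\rho^2},\qquad
m_C(n)=\frac{n^{2/3}}{\eps^{4/3}\rho^{2/3}}+m_U(n),\\
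m_I(n_1,n_2)=\frac{n_1^{2/3}n_2^{1/3}}{\eps^{4/3}\rho^{2/3}}+m_U(n_1n_2)\qquad(n_1\ge n_2).
\end{gather*}
The first is due to Liu and Ye \cite{LY24}, and also holds for identity testing. The other two are due to Diakonikolas, Gao, Kane, Liu and Ye \cite{DGK25}, who proved that $m_U$ and $m_C$ are nearly optimal. Aamand et al.\ \cite{AAC25} independently obtained the results on uniformity and closeness.

These testers work with the whole sample or its histogram. We ask whether their savings survive when memory is limited.

\begin{definition}[Streaming Replicable Testing]
A tester with $m$ samples and $M\ge1$ bits of memory reads $X_1,\dots,X_m$ once, in order. Its state $R_t\in\{0,1\}^M$ is an arbitrary function of $R_{t-1}$, $X_t$, $t$ and the seed. Its output is a function of $R_m$ and the seed. It solves $(\eps,\rho)$-replicable testing of a property $\cP$ if it is $\rho$-replicable and, with probability at least $2/3$, accepts when $\p\in\cP$ and rejects when $\dtv(\p,\cP)\ge\eps$.

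In uniformity testing, $\cP$ contains only the uniform distribution on $[n]$. In independence testing, it contains the product distributions on $[n_1]\times[n_2]$, where $n_1\ge n_2\ge2$. In closeness testing, the samples alternate between distributions $\p,\q$ on $[n]$, and the two cases are $\p=\q$ and $\dtv(\p,\q)\ge\eps$.
\end{definition}

Without replicability, Diakonikolas, Gouleakis, Kane and Rao \cite{DGKR19} gave streaming testers for uniformity and closeness. For uniformity they proved $mM=\Omega(n/\eps^2)$, and $mM=\Omega(n\log n/\eps^4)$ in a restricted range. Canonne and Yang \cite{CY24} simplified and extended the upper bounds; see \cite{BOS22,GHPS26} for related lower bounds. Space lower bounds are known for other forms of stability, including pseudodeterminism \cite{GGMW20} and differential privacy \cite{ELM26}. We know of no earlier memory lower bound for distribution testing that grows with $1/\rho$.

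\subsection{Our Results}

It was observed in \cite{DGK25} that $m_U,m_C,m_I$ are also the sample complexities of ordinary testing with failure probability $\exp(-\rho^{-2})$ \cite{DGPP18,DGK21}. That paper asks whether there is a generic reduction between the two tasks. Our first result rules out a space-efficient reduction from high-probability testers to replicable ones.

\begin{theorem}[Exponential Space Separation]\label{thm:sep}
Let $\rho$ be sufficiently small and $k=\lceil\rho^{-2}\rceil$. There are a property $\cP$ on a domain of size $2^{O(k^2)}$, a distance $\eps=2^{-O(k^2)}$ and an integer $m$ such that the following hold.
\begin{enumerate}
\item[(a)] $\cP$ has an $\eps$-tester with failure probability $e^{-k}$, $m$ samples and $O(k^6)$ bits of memory.
\item[(b)] With unlimited memory, $\cP$ has an $(\eps,\rho)$-replicable tester with $m$ samples.
\item[(c)] For every integer $C\ge1$, an $(\eps,\rho)$-replicable tester with $Cm$ samples and $M$ bits of memory satisfies $C\log(kM)=\Omega(k)$.
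\end{enumerate}
\end{theorem}

Thus a replicable tester with $O(m)$ samples needs $\exp(\Omega(\rho^{-2}))$ bits. With $\mathrm{poly}(1/\rho)$ bits it needs $\Omega(m\rho^{-2}/\log(1/\rho))$ samples, so plain repetition is nearly optimal among space-efficient reductions. The theorem is unconditional and is not restricted to black-box reductions.

Our second result gives the full tradeoff for the three problems of \cite{DGK25}. Let $N$ be the domain size, $n$ or $n_1n_2$. Tildes hide powers of $\log(N/\eps\rho)$. Define
\[
\Phi(N)=\min\left\{\frac{N}{\eps^4\rho^2M},\ \frac{N}{\eps^2\rho\sqrt M}\right\}+\frac{N}{\eps^2\rho^2M}.
\]

\begin{theorem}[Memory--Sample Tradeoffs]\label{thm:trade}
Let $\eps\le1/120$ and $\rho\le1/2$, and let $N$ exceed an absolute constant. With $M$ bits of memory, the sample complexity of $(\eps,\rho)$-replicable testing is
\begin{align*}
&\tilde\Theta\big(m_U(n)+\Phi(n)\big)&&\text{for uniformity},\\
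&\tilde\Theta\Big(m_C(n)+\Phi(n)+\frac{n}{\eps^2\rho\sqrt M}\Big)&&\text{for closeness},\\
&\tilde\Theta\Big(m_I(n_1,n_2)+\Phi(n_1n_2)+\frac{n_1\sqrt{n_2}}{\eps^2\rho\sqrt M}\Big)&&\text{for independence}.
\end{align*}
The lower bounds hold for all $M\ge1$. The upper bounds hold once $M$ exceeds a fixed power of $\log(N/\eps\rho)$.
\end{theorem}

Memory enters only through $\rho^2M$, so replicability divides the usable memory by $\rho^{-2}$. Moreover, a tester with nearly optimal sample complexity $m$ needs $\tilde\Omega(\min\{m,N\})$ bits. The testers of \cite{LY24,DGK25} are therefore nearly optimal in space.

The theorem has two boundary cases. At $\rho=1/2$ replicability is vacuous, and the first two formulas match the upper bounds of \cite{CY24}. For $M\ge N$ they reduce to $m_U,m_C,m_I$; tightness of $m_I$ was conjectured in \cite{DGK25}. Our focus is the joint dependence on $\rho$ and $M$, which these cases do not determine. For uniformity with constant $\eps$, $\rho=n^{-0.1}$ and $M=\sqrt n$, they give a lower bound of about $n^{0.6}$, whereas the answer is $\tilde\Theta(n^{0.7})$.

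\subsection{Technical Overview}

\paragraph{The Separation}
We make the stream act as an oracle for a large table. Each entry is encoded by random parity equations, as in the learning problem of \cite{Raz16}, so looking it up occupies memory for a long time. The stream also contains a few names from a hidden set, and $k$ names form an address. One lookup gives failure probability $e^{-k}$. A replicable tester must also handle intermediate tables, and it cannot see such a table change until a noticeable fraction of the relevant entries have flipped. It is therefore forced to switch from rejecting to accepting within a narrow window.

The main step is Lemma~\ref{lem:sparse}, which says that flipping an unpredictable set of entries is invisible, even when the set is far larger than the memory. This is a streaming analogue of the hybrid argument of \cite{BBBV97}. Its proof combines an information direct sum \cite{BJKS04} with an idea from the random walk argument of \cite{DGK25}: an output that is stable under resampling cannot depend much on a well-hidden parameter. Exponential costs of a similar flavor are known for black-box privatization \cite{LRSS25}.

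\paragraph{Tradeoff Lower Bounds}
The arguments in \cite{LY24,DGK25,AAC25} build a chain of statistically indistinguishable mixtures. In our regime the neighboring mixtures are easy to distinguish with enough memory. Instead, we differentiate the acceptance probability along a path of priors. The derivative is a correlation between the output and a collision statistic. We replace that statistic by its projection onto the memory states. The projection is bounded with very high probability, so the correlation is at most this bound times the probability that two runs disagree.

This loses a factor when $m>N/\eps^2$. For that range we cut the stream into blocks, and use a ghost sample to turn all collisions between blocks into a martingale.

The hard instances are variants of those in \cite{Pan08,CDVV14,DK16}. Bounding the conditional mean of a count vector given the memory state goes back to \cite{DGKR19}. Interpolation with low-degree correlation bounds appears in \cite{RT19,GSTW23}, and our integration by parts is related to fingerprinting lemmas \cite{BSU17}.

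\paragraph{Tradeoff Upper Bounds}
We use the seed to shrink the domain and then run a known replicable tester. For closeness we use domain compression, following \cite{DGKR19,CY24}. For the other problems we also turn Indyk's Cauchy sketch \cite{Ind06} into a rejection sampler that preserves product structure.

\section{Preliminaries}

\subsection{Notation}
We write $\lesssim$ for inequality up to an absolute constant, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. The output of a tester is $A\in\{0,1\}$, where $1$ means accept. For a fixed seed, two runs on $\p$ disagree with probability $\dis(\p)=2\Var_{\p}(A)$. Replicability says that $\E_r\dis(\p)\le\rho$ for every $\p$.

\begin{fact}[Private Coins and Histograms]\label{fact:hist}
Moving private coins into the seed does not increase the disagreement probability. Any replicable tester with $m$ samples can be implemented with $O(\min\{m\log N,N\log 2m\})$ bits.
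\end{fact}
\begin{proof}
Conditioning decreases expected variance, which gives the first statement. For the second, either store the sample, or store the histogram of each input distribution and feed its samples to the tester in random order.
\end{proof}

\subsection{Probability}
A random vector $U$ is \emph{$c$-subgaussian} if $\E e^{\ip\theta U}\le e^{c\|\theta\|^2/2}$ for all $\theta$. In that case $\|\ip\theta U\|_{L^q}\lesssim\sqrt{qc}\,\|\theta\|$ for $q\ge1$. A centered variable in $[-a,a]$ is $a^2$-subgaussian. A binomial variable $X$ satisfies $\Pr[X\ge2\E X+x]\le e^{-x}$. We also use two standard inequalities.

\begin{fact}[Convex Concentration {\cite[Theorem 6.10]{BLM13}}]\label{fact:convex}
If $W$ has independent coordinates in $[-a,a]$ and $f$ is convex and $1$-Lipschitz, then $\Pr[f(W)>\E f(W)+2ax]\le e^{-x^2/2}$ for $x>0$.
\end{fact}

\begin{fact}[Burkholder's Inequality \cite{Bur88}]\label{fact:burk}
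If $q\ge2$ and $Y_1,\dots,Y_J$ are martingale differences with $\|Y_j\|_{L^q}\le a$, then $\|\sum_jY_j\|_{L^q}\le qa\sqrt J$.
\end{fact}

\begin{lemma}[Localization]\label{lem:local}
If $A\in\{0,1\}$ and $\E Y=0$, then for every $a\ge0$,
\[|\E[AY]|\le2\Var(A)\,a+\Pr[|Y|>a]\cdot\sup|Y|.\]
\end{lemma}
\begin{proof}
Use $\E[AY]=\E[(A-\E A)Y]$ and $\E|A-\E A|=2\Var(A)$.
\end{proof}

\begin{lemma}[Level-One Inequality]\label{lem:level}
Let $U$ be $c$-subgaussian, let $R$ take at most $2^M$ values, and let $v=\E[U\mid R]$. Then $\E\|v\|^2\le2cM$ and $\Pr[\|v\|^2>2c(M+x)]\le e^{-x}$. Hence $(\E\|v\|^q)^{1/q}\lesssim\sqrt{c(M+q)}$.
\end{lemma}
\begin{proof}
By Jensen's inequality, $\Pr[R=s]\,e^{\ip\theta{v(s)}}\le e^{c\|\theta\|^2/2}$. Take $\theta=v(s)/c$ and sum over $s$. This gives $\E e^{\|v\|^2/2c}\le2^M$, which implies the claims.
\end{proof}

\section{Streaming Replicable Testing Algorithms}

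This section proves the upper bounds of Theorem~\ref{thm:trade}. Put $h=1/(\eps^2\rho)$. By taking a majority of $O(1)$ independent copies with smaller $\rho$, we may assume that the testers of \cite{LY24,DGK25} have any desired constant failure probability.

\subsection{Closeness Testing}

\begin{lemma}[Domain Compression \cite{ACH20}; see {\cite[Theorem 3.1]{CY24}}]
There are constants $c_1,c_2>0$ such that for $2\le k\le n$ there is a random map $\pi:[n]\to[k]$ with the following property. For all $\p,\q$, with probability at least $c_2$, we have $\dtv(\pi(\p),\pi(\q))\ge c_1\sqrt{k/n}\,\dtv(\p,\q)$.
\end{lemma}

Take $k=\min\{n,\tilde\Theta(M)\}$, so that two histograms on $[k]$ fit in memory. Draw $\pi$ from the seed and run the replicable closeness tester on $[k]$ at distance $c_1\eps\sqrt{k/n}$, using Fact~\ref{fact:hist}. Repeat $O(1)$ times and reject if any run rejects. Each run is replicable for every fixed $\pi$. The number of samples is
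\begin{equation}\label{eq:close}
\tilde O\Big(n^{2/3}h^{2/3}+\frac{nh}{\sqrt k}+\frac n{\eps^2\rho^2k}\Big),
\end{equation}
as required.

\subsection{Uniformity and Independence Testing}

Let $K$ be $M$ divided by a sufficiently large power of $\log(N/\eps\rho)$. If $K\ge N$, apply Fact~\ref{fact:hist}. If $K<N$ and $K\le h^2$, test closeness to the uniform distribution or to the product of marginals. A sample from the latter is simulated from two samples of $\p$. Since $K^3\le N^2h^2$, the first term of \eqref{eq:close}, with $n=N$, is at most $Nh/\sqrt K$. The cost is therefore $\tilde O(\Phi(N))$. It remains to treat $h^2<K<N$.

\begin{lemma}[Nonnegative Sketch]\label{lem:sketch}
For $1\le k\le n$ there is a random nonnegative $(2k+1)\times n$ matrix $T$ with the following properties. One row, labeled $*$, is all ones. Each column sum is at most some fixed $\Lambda=O(n/k)$ and has mean $O(\log2n)$. For every real matrix $\Delta$ with $n$ rows, $\|T\Delta\|_1\ge\|\Delta\|_1/2000$ with probability at least $0.99$.
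\end{lemma}
\begin{proof}
Split $[n]$ into $k$ groups of size at most $\lceil n/k\rceil$, and draw independent standard Cauchy variables $\zeta_x$. For $x$ in group $G$, column $x$ has entry $\min\{|\zeta_x|,1000\lceil n/k\rceil\}$ in row $(G,\mathrm{sign}\,\zeta_x)$, entry $1$ in row $*$, and zeros elsewhere. The column bounds follow from $\Pr[|\zeta_x|>t]\le1/t$.

For a group $G$ and a column $y$ of $\Delta$, the sum $\sum_{x\in G}\zeta_x\Delta_{xy}$ is Cauchy with scale $a_{Gy}=\sum_{x\in G}|\Delta_{xy}|$. Except with probability $0.002$, nothing in $G$ is truncated and the sum has magnitude at least $a_{Gy}/1000$. By Markov's inequality, such pairs $(G,y)$ carry half of $\sum a_{Gy}$ with probability at least $0.99$.
\end{proof}

For independence, set
\[
k_2=\min\{n_2,\lfloor K/h\rfloor\},\qquad
k_1=\min\Big\{n_1,\Big\lfloor\frac{K^{3/2}}{h\sqrt{k_2}}\Big\rfloor,\Big\lfloor\frac{K^2}{h^2k_2}\Big\rfloor\Big\}.
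\]
Then $k_1\ge k_2\ge1$ and $m_I(k_1,k_2)=O(K)$. Draw independent sketches $T_1,T_2$ from the seed. Map a sample $(x,x')$ to $(a,a')$ with probability $T_1(a,x)T_2(a',x')/(\Lambda_1\Lambda_2)$, and discard it otherwise. A sample is kept with probability $\Omega(k_1k_2/N)$. The kept samples are i.i.d.\ from $\bar P=P/\|P\|_1$, where $P=T_1\p T_2^\top$.

If $\p$ is a product distribution, so is $\bar P$. Suppose that $\p$ is $\eps$-far from product, with marginals $\p_1,\p_2$. We have
\[
\bar P(a,a')\bar P(*,*)-\bar P(a,*)\bar P(*,a')=\frac{\big(T_1(\p-\p_1\p_2^\top)T_2^\top\big)(a,a')}{\|P\|_1^2}.
\]
With probability at least $0.97$, the right side has $\ell_1$ norm $\Omega(\eps/\log^4N)$. This follows from two uses of Lemma~\ref{lem:sketch} and Markov's inequality for $\|P\|_1$. As a function of $\bar P$, the left side is $4$-Lipschitz in $\ell_1$ and vanishes on products. So $\bar P$ is $\Omega(\eps/\log^4N)$-far from product.

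We store $S=\tilde\Theta(m_I(k_1,k_2))$ kept samples and run the $\rho/8$-replicable tester of \cite{DGK25} on them. For every $\p$ and every seed, $O(SN/k_1k_2)$ samples yield enough kept samples except with probability $\rho/100$. The tester is therefore correct and $\rho$-replicable. Its cost falls into three cases.
\begin{itemize}
\item If $(k_1,k_2)=(n_1,n_2)$, it is $\tilde O(m_I(n_1,n_2))$.
\item If $k_2<n_2$, then $k_1k_2\gtrsim K^2/h^2$, and it is $\tilde O(Nh^2/K)$.
\item If $k_2=n_2$ and $k_1<n_1$, it is $\tilde O(Kn_1/k_1)=\tilde O(n_1h\sqrt{n_2/K}+Nh^2/K)$.
\end{itemize}
Since $K>h^2$, we have $Nh^2/K=\tilde O(\Phi(N))$ as needed.

For uniformity, use one sketch with $k=\min\{n,\lfloor K^2/h^2\rfloor\}$. Let $P=T\p$ and $Q=T\mathbf u$, where $\mathbf u$ is uniform. The normalized vectors satisfy
\[\bar Q(*)\bar P-\bar P(*)\bar Q=\frac{T(\p-\mathbf u)}{\|P\|_1\|Q\|_1}.\]
The left side is $2$-Lipschitz in $\bar P$ and vanishes at $\bar P=\bar Q$. It thus suffices to test identity to the known distribution $\bar Q$ at distance $\Omega(\eps/\log^2n)$. This stores $\tilde O(K)$ samples and reads $\tilde O(m_U(k)n/k)=\tilde O(m_U(n)+nh^2/K)$ samples.

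\section{Lower Bounds for Streaming Replicable Testing}

We may assume $m\le(N/\eps\rho)^{10}$. Let $L=\lceil100\ln(mN/\eps\rho)\rceil$, and call an event \emph{rare} if its probability is $O(e^{-L/2})$. A union of $O(mN)$ events of probability $O(e^{-L})$ is rare. We apply Lemma~\ref{lem:local} only when $\sup|Y|=O(m^2)$, so rare events contribute $O(1/N)$.

\subsection{Reduction to Sign Testing}

Consider $n'$ rows and $g$ columns, and put $d=n'g$. A sample is an \emph{index} $I=(x,y)\in[n']\times[g]$ together with a \emph{sign} $\sigma=\pm1$. For a distribution $\nu$ on rows and $\mu\in[-1/2,1/2]^d$, let
\[
\p_{\nu,\mu}(x,y,\sigma)=\frac{\nu(x)(1+\sigma\mu_{xy})}{2g},\qquad
\bar\mu_y=\sum_x\nu(x)\mu_{xy},\qquad
\Delta(\nu,\mu)=\E_{x,y}|\mu_{xy}-\bar\mu_y|.
\]
A \emph{sign tester} is a $\rho$-replicable tester that, with probability at least $2/3$, accepts when $\mu=0$ and rejects when $\Delta\ge6\eps$. Each of our problems gives a sign tester with the same $m,M$ and with $d=\Theta(N)$.
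\begin{itemize}
\item For independence, take $n'=n_1$ and $g=\lfloor n_2/2\rfloor$, with second coordinate $(y,\sigma)$. The distance to the product of marginals is $\Delta/2$. The distance to any product is at least a third of that.
\item For closeness, take $n'=\lfloor n/2\rfloor$ and $g=1$, and flip the sign of every second sample. The two distributions are at distance $\E|\mu_I|\ge\Delta/2$.
\item For uniformity, take the same $n',g$. We get a sign tester for uniform $\nu$ only, as the distance to uniform is $\E|\mu_I|/2\ge\Delta/4$. If $n$ is odd, replace each sample by the unused element with probability $1/n$.
\end{itemize}

\begin{proposition}\label{prop:unif}
A sign tester for uniform $\nu$ satisfies
\[
\text{(i)}\quad \eps^4\rho^2M\,\frac md\Big(1+\frac md\Big)=\tilde\Omega(1),\qquad\qquad
\text{(ii)}\quad \eps^2\rho^2M\,\frac md=\tilde\Omega(1).
\]
\end{proposition}

\begin{proposition}\label{prop:heavy}
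A sign tester for all $\nu$ satisfies $m=\tilde\Omega\big(n'\sqrt g/(\eps^2\rho\sqrt M)\big)$.
\end{proposition}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:trade}]
Proposition~\ref{prop:unif} gives $m=\tilde\Omega(\Phi(N))$, and Proposition~\ref{prop:heavy} gives the other terms involving $M$. By Fact~\ref{fact:hist}, the propositions also hold with $M$ replaced by $\tilde O(\min\{m,N\})$. Then (i) and (ii) give the two terms of $m_U(N)$, and Proposition~\ref{prop:heavy} gives the first terms of $m_C$ and $m_I$.
\end{proof}

If $m$ is within logarithmic factors of one of those memory-free terms, the corresponding inequality gives $M=\tilde\Omega(\min\{m,N\})$. This proves the claim about sample-optimal testers in the introduction.

\subsection{Correlation with Collision Statistics}

Write the stream as $(I_t,\sigma_t)_{t\le m}$, let $\mathbf I=(I_1,\dots,I_m)$, and define
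\[
\chi_t=\frac{\sigma_t}{1+\mu_{I_t}\sigma_t}=\frac{\sigma_t-\mu_{I_t}}{1-\mu_{I_t}^2}.
\]
Given $\mathbf I$, these variables are independent, centered and bounded by $2$.

\begin{lemma}[Projection onto the Memory]\label{lem:coll}
Fix a seed and a distribution $\p=\p_{\nu,\mu}$ under which each index has probability at most $1/K$. Let $U_t\in\R^d$ be a function of the first $t-1$ samples, and let $c_t\in[1,4m]$ be a function of $I_{<t}$. Suppose that $\|U_t\|_\infty\le c_t$, that $U_t$ is $c_t$-subgaussian given $I_{<t}$, and that $\max_tc_t>c$ is rare, where $c\ge1$. Let $\beta_t\in[-1,1]$ be functions of $\mathbf I$. Put $Z=\sum_t\beta_t\chi_tU_t(I_t)$ and $V=cMm/K$. Then
\[
\text{(a)}\quad|\E[AZ]|\lesssim\sqrt V,\qquad\qquad
\text{(b)}\quad|\E[AZ]|\lesssim\dis(\p)\,L(\sqrt V+c)+1/N.
\]
\end{lemma}
\begin{proof}
Let $v_t=\E[U_t\mid I_{<t},R_{t-1}]$ and $Y=\sum_t\beta_t\chi_tv_t(I_t)$. Both $A\beta_t\chi_t$ and $I_t$ are determined by $I_{<t}$, $R_{t-1}$ and the samples from time $t$ on. Those samples are independent of the past. Hence $\E[AZ]=\E[AY]$.

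Given $\mathbf I$, the summands of $Y$ are martingale differences. So $\E Y=0$, and Lemma~\ref{lem:level} gives
\[
\E Y^2\le4\sum_t\E\,v_t(I_t)^2\le\frac4K\sum_t\E\|v_t\|^2\le\frac{8M}K\sum_t\E c_t\lesssim V.
\]
This proves (a).

For (b), let $G_t$ be the event that $c_t\le c$ and $\|v_t\|^2\le2c(M+L)$. By Lemma~\ref{lem:level}, it is rare that some $G_t$ fails. The variable $q_t=v_t(I_t)^2\one_{G_t}$ lies in $[0,c^2]$. Its mean given the first $t-1$ samples is at most $2c(M+L)/K$. Since $e^x\le1+2x$ on $[0,1]$, we get $\E\exp(\sum_tq_t/c^2)\le\exp(4m(M+L)/Kc)$. Outside a rare event, therefore,
\[
\sum_tv_t(I_t)^2\le Q:=4mc(M+L)/K+c^2L\lesssim L(V+c^2).
\]
Given $\mathbf I$, the variable $\exp(\theta Y-2\theta^2\sum_tv_t(I_t)^2)$ has mean at most $1$ for every $\theta$. Taking $\theta=\pm\sqrt{L/2Q}$ shows that $|Y|>\sqrt{8QL}$ is rare. Now apply Lemma~\ref{lem:local}.
\end{proof}

\subsection{Lower Bound for Uniformity Testing}

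\begin{definition}[Uniformity Hard Instance]
Let $\nu$ be uniform. For $\xi\in[0,15\eps]$, draw $z$ uniformly from $[-1,1]^d$ and set $\mu=\xi z$.
\end{definition}

The average of the $|z_i|$ concentrates at $1/2$, and $\E|\bar\mu_y|\le\xi/\sqrt{n'}$. So $\Delta\ge0.4\xi$ with probability at least $0.99$. For a fixed seed, let $F(\xi)$ be the acceptance probability averaged over $z$. Correctness and differentiation of the likelihood give
\begin{equation}\label{eq:path}
\E_r\int_0^{15\eps}|F'(\xi)|\,d\xi\ge0.3,\qquad F'(\xi)=\E\Big[A\sum_tz_{I_t}\chi_t\Big].
\end{equation}

Cut the stream into blocks of length $b$; the last may be shorter. Draw \emph{ghost signs} $\sigma'_t$, which are independent copies of the $\sigma_t$ given $(z,\mathbf I)$. For a block $B$ and an index $i$, let $B_i=\{t\in B:I_t=i\}$ and
\[
S_i=\sum_{t\in B_i}\chi_t,\qquad C_i=\sum_{s,t\in B_i,\ s<t}\chi_s\chi_t,\qquad D_i=\sum_{t\in B_i}\frac{\sigma_t-\sigma'_t}2.
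\]
Define $S'_i$ like $S_i$, using the ghost signs. Put
\[
\gamma(z)=\frac{1-z^2}{1-\xi^2z^2},\qquad W_i=\gamma'(z_i)+\xi\gamma(z_i)(S_i+S'_i),\qquad \cU=(I_t,\sigma_t+\sigma'_t)_{t\in B}.
\]
Note that $W_i$ is a function of $\cU$ and $z_i$. Given $z$, $\cU$ and all earlier blocks, the differences $(\sigma_t-\sigma'_t)/2$ are independent uniform signs where $\sigma_t+\sigma'_t=0$, and are zero elsewhere. In particular, their conditional law depends only on $\cU$.

\begin{lemma}[Ghost Sample Identity]\label{lem:id}
Given $\cU$, the $W_i$ are independent and centered. Moreover,
\[z_iS_i=\xi(1-z_i^2)C_i-\E[D_iW_i\mid z,\mathbf I,\sigma].\]
\end{lemma}
\begin{proof}
Given $\cU$, the $z_i$ are independent, with densities $f_i(z_i)\propto\prod_{t\in B_i}(1+\xi z_i\sigma_t)(1+\xi z_i\sigma'_t)$. We have $W_i=(\gamma f_i)'/f_i$, which is centered because $\gamma(\pm1)=0$.

For the identity, drop the subscript $i$ and take expectations over the ghost signs only. We have $D=(1-\mu^2)(S-S')/2$ and $\chi_t^2=(1-2\mu\chi_t)/(1-\mu^2)$. The latter gives $S^2-\E(S')^2=2C-2\mu S/(1-\mu^2)$. Since $\E S'=0$,
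\[
\E[DW]=\tfrac12\big((1-\mu^2)\gamma'-2\xi\mu\gamma\big)S+\xi(1-\mu^2)\gamma\,C.
\]
Here $(1-\mu^2)\gamma=1-z^2$. The coefficient of $S$ is half the derivative of this function, namely $-z$.
\end{proof}

Marking blocks by superscripts, we obtain
\begin{equation}\label{eq:split}
F'(\xi)=\xi\,\E[AZ]-\sum_B\E\big[A\ip{D^B}{W^B}\big],\qquad Z=\sum_B\sum_i(1-z_i^2)C_i^B.
\end{equation}
For fixed $z$, Lemma~\ref{lem:coll} applies to $Z$. Take $\beta_t=1-z_{I_t}^2$. Let $U_t(i)$ be the sum of $\chi_s$ over earlier times $s$ in the block of $t$ with $I_s=i$. Let $c_t$ be four times the largest number of terms in such a sum, or $1$ if all sums are empty. The hypotheses then hold with
\[K=d,\qquad c=4\kappa,\qquad\kappa=2b/d+L.\]
The next lemma handles the other term of \eqref{eq:split}.

\begin{lemma}[Collisions Between Blocks]\label{lem:ghost}
If $b=\lceil d/\eps^2\rceil\le m$, then for every seed,
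\[\Big|\sum_B\E\big[A\ip{D^B}{W^B}\big]\Big|\lesssim L^4\sqrt{Mm/d}\;\E_z\dis(\p_{\nu,\xi z})+1/N.\]
\end{lemma}
\begin{proof}
Fix a block and its data $\cU$. For each state $s\in\{0,1\}^M$, run the block from $s$, and let $u_s$ be the conditional mean of $D$ given the resulting end state. Given $\cU$, the vector $u_s$ is a centered function of the sign differences. It does not depend on $z$.

Let $Y_B=\ip{u_s}W$, where $s$ is the actual start state. Given $z$, the output depends on this block and the earlier ones only through the end state. Since $W$ is a function of $(z,\cU)$, it follows that $\E[A\ip DW]=\E[AY_B]$. Also, $Y_B$ is centered given $z$, $\cU$ and the earlier blocks.

The actual start state is correlated with $W$, so we bound $Y_B$ for all start states at once. Call $\cU$ \emph{good} if, for all $i$,
\[|B_i|\le\kappa,\qquad\Big|\sum_{t\in B_i}(\sigma_t+\sigma'_t)\Big|\le2\kappa\xi+2\sqrt{\kappa L}.\]
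By the binomial tail bound and Hoeffding's inequality, it is rare that some block is not good. We have $\kappa\xi^2\lesssim L$, $|\gamma|\le1$ and $|\gamma'|\le3$. Thus a good $\cU$ has $|W_i|\lesssim L$ for every value of $z_i$.

Fix a good $\cU$ and a state $s$. Define the seminorm $\|w\|_s=\|\ip{u_s}w\|_{L^L}$, where the $L$-th moment is taken over the sign differences. As $D$ is $\kappa$-subgaussian, conditional Jensen gives $\|w\|_s\lesssim\sqrt{L\kappa}\,\|w\|$. By Lemma~\ref{lem:id}, $W$ is $O(L^2)$-subgaussian given $\cU$, and it is independent of $u_s$. Lemma~\ref{lem:level} therefore gives
\[
\E\|W\|_s\le\big(\E|\ip{u_s}W|^L\big)^{1/L}\lesssim L\sqrt L\,\big(\E\|u_s\|^L\big)^{1/L}\lesssim L\sqrt{L\kappa(M+L)}.
\]
By Fact~\ref{fact:convex}, $\|W\|_s$ obeys the same bound, with a larger constant, except with probability $e^{-M-L}$. Take a union bound over $s$. For some $a\lesssim L^{5/2}\sqrt M/\eps$, the event
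\[G_B=\{\cU\text{ is good and }\max_s\|W\|_s\le a\}\]
then holds for all blocks, outside a rare event.

The event $G_B$ is determined by $(z,\cU)$. Hence the $Y_B\one_{G_B}$ are martingale differences with $L$-th moment at most $a^L$. There are at most $2m\eps^2/d$ blocks. Fact~\ref{fact:burk} and Markov's inequality give $|\sum_BY_B|\lesssim L^4\sqrt{Mm/d}$ outside a rare event. Finally, apply Lemma~\ref{lem:local} given $z$, and average over $z$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unif}]
First use a single block, $b=m$. Given $\cU$, the pair $(A,D)$ is independent of the centered vector $W$. So the second term of \eqref{eq:split} vanishes. Here $c=8m/d+4L$ and $V=cMm/d$. By \eqref{eq:path} and Lemma~\ref{lem:coll}(a), $V\gtrsim1$. It follows that $c\le\sqrt{8V}+4L\lesssim L\sqrt V$. Now Lemma~\ref{lem:coll}(b) and replicability give
\[0.3\lesssim\eps^2\rho L^2\sqrt V+1/N,\]
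which proves (i).

If $m<\lceil d/\eps^2\rceil$, then (i) implies (ii). Otherwise take $b=\lceil d/\eps^2\rceil$. Then $c\lesssim L/\eps^2$, and $\sqrt V+c\lesssim L\sqrt{Mm/d}/\eps$. Substitute Lemmas~\ref{lem:coll}(b) and~\ref{lem:ghost} into \eqref{eq:split}, and use \eqref{eq:path}. This gives $0.3\lesssim\eps\rho L^4\sqrt{Mm/d}+1/N$, which proves (ii).
\end{proof}

\subsection{Lower Bound for Closeness and Independence Testing}

We now prove Proposition~\ref{prop:heavy}. If $m>n'/4$, then $1+m/d\le5gm/d$, and it follows from Proposition~\ref{prop:unif}(i). So assume $m\le n'/4$, and put $k=2m$ and $\eta=60\eps\le1/2$.

\begin{definition}[Hard Instance with Heavy Rows]
Draw a uniform set $H$ of $k$ rows, and let $\nu(x)=(1-\eta)\one_{x\in H}/k+\eta/n'$. For $\tau\in[0,1/2]$, make each row outside $H$ \emph{active} independently with probability $\tau$. In active rows the entries of $\mu$ are independent and uniform in $\{\pm1/2\}$. All other entries are zero.
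\end{definition}

\begin{proof}[Proof of Proposition~\ref{prop:heavy}]
At $\tau=1/2$, the number of active rows concentrates at $(n'-k)/2\ge n'/4$, and $\E|\bar\mu_y|\le\eta/\sqrt{n'}$. So $\Delta\ge\eta/10=6\eps$ with probability at least $0.99$. The averaged acceptance probability $F(\tau)$ thus satisfies $\E_r\int_0^{1/2}|F'|\ge0.3$.

Write $I_t=(x_t,y_t)$. Activating an inactive row $x$ multiplies the likelihood, on average, by
\[\Lambda_x=\E_\omega\prod_{t:\,x_t=x}(1+\omega_{y_t}\sigma_t),\qquad\omega\text{ uniform in }\{\pm1/2\}^g.\]
Differentiate in $\tau$, and then condition on $\mu$ and the stream. This gives
\begin{equation}\label{eq:russo}
F'(\tau)=\frac1{1-\tau}\,\E\Big[A\sum_{x\text{ inactive}}w_x(\Lambda_x-1)\Big],\qquad w_x=\Pr[x\notin H\mid\mu,\text{stream}].
\end{equation}

Let $\kappa(x)$ be the number of samples in row $x$. The posterior of $H$ is supported on $k$-sets of inactive rows. It is proportional to $\prod_{x\in H}\Gamma^{\kappa(x)}$, where
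\[\Gamma=1+\frac{(1-\eta)n'}{\eta k}\ge\frac{n'}{2\eta k}\ge2.\]
In particular, $w_x$ depends only on $\mu$ and $\mathbf I$. Every $H$ contains at least $k/2$ unseen rows. Swapping one of them for an inactive $x\notin H$ multiplies the weight by $\Gamma^{\kappa(x)}$, and each set containing $x$ arises from at most $n'$ swaps. Hence $w_x\le2(n'/k)\Gamma^{-\kappa(x)}$. For $\kappa(x)\ge2$ it follows that
\begin{equation}\label{eq:w}
2^{\kappa(x)-1}w_x\le\frac{n'}k\Big(\frac2\Gamma\Big)^2\le w_*:=\frac{16\eta^2k}{n'}\le2.
\end{equation}

Now fix $(H,\mu)$, and let $\kappa_t(x)$ count the samples in row $x$ before time $t$. Set $U_t=0$ on active rows. On inactive rows set
\[
U_t(x,y)=2^{-\kappa_t(x)}\,\E_\omega\Big[\omega_y\prod_{s<t:\,x_s=x}(1+\omega_{y_s}\sigma_s)\Big].
\]
Given $I_{<t}$, the rows of $U_t$ are independent and centered. Row $x$ has at most $\kappa_t(x)$ nonzero entries, each of magnitude at most $\frac12(3/4)^{\kappa_t(x)}$. Its norm is thus at most $1$, and $U_t$ is $1$-subgaussian.

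Let $\beta_t=2^{\kappa_t(x_t)}w_{x_t}/w_*$ if $x_t$ is inactive and has appeared before, and $\beta_t=0$ otherwise. By \eqref{eq:w}, $|\beta_t|\le1$. Telescoping the product in $\Lambda_x$ shows that the sum in \eqref{eq:russo} equals $w_*\sum_t\beta_t\chi_tU_t(I_t)$.

Apply Lemma~\ref{lem:coll} with $c=1$ and $K=kg$, so that $V=M/2g$. Part (a) gives $1\lesssim w_*\sqrt V$, and hence $V\gtrsim1$. Part (b) then gives
\[
1\lesssim w_*\rho L\sqrt V\lesssim\frac{\eps^2m}{n'}\,\rho L\sqrt{M/g}.\qedhere
\]
\end{proof}

\section{Separating Replicable from High-Probability Testing}

This section proves Theorem~\ref{thm:sep}. Throughout, $k=\lceil\rho^{-2}\rceil$ is large and $\Lambda$ is a large absolute integer constant. Set
\[n=8^{k^2},\qquad\ell=14k^2,\qquad\eps=\frac1{100n},\qquad m=\Lambda n\ell.\]

\subsection{The Property and Its Testers}

A \emph{name} is an element of $[8^k]$. An \emph{address} is a $k$-tuple of names, so there are $n$ addresses. The domain has three kinds of elements: names, one \emph{hint} for each address, and \emph{equations} $(j,x,e)$, where $j$ is an address, $x\in\F_2^\ell$ and $e\in\F_2$.

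Let $V$ be a set of $4^k$ names, let $b\in\{0,1\}^n$ be a \emph{table} indexed by addresses, and let $u=(u_j)$ be \emph{keys} in $\F_2^{\ell-1}$. The distribution $\p_{V,b,u}$ outputs a uniform name from $V$ with probability $k/(n\ell)$. Otherwise it outputs $(j,x,\ip x{(b_j,u_j)})$ for uniform $j$ and $x$. Let $b^V$ be the indicator of the addresses made of $k$ distinct names from $V$.

For any distribution $\p$, let $\mathrm{hint}(\p)$ be its total mass on hints, and let $\mathrm{mass}_j(\p)$ be its mass on equations with address $j$. Define
\begin{gather*}
\mathrm{defect}_j(\p)=\min_{v\in\F_2^{\ell-1}}\p\{(j,x,e):e\ne\ip x{(0,v)}\},\\
\mathrm{score}_j=\max\{\mathrm{defect}_j,\ \mathrm{mass}_j-1/n\},\qquad
\Psi=\max\{\mathrm{hint},\ \max_j\mathrm{score}_j\}.
\end{gather*}

\begin{definition}[The Separating Property]
The property $\cP$ consists of (1) all distributions $\p_{V,b^V,u}$, (2) all $\p$ with $\mathrm{hint}(\p)\ge10\eps$, and (3) all $\p$ for which some address $j$ has $\mathrm{score}_j(\p)\ge10\eps$ and a hint of mass at least $\eps/4$.
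\end{definition}

Hints never occur in the hard instances. Their role is to make the set of far distributions simple.

\begin{claim}\label{clm:gap}
If $\p\in\cP$, then $\Psi(\p)\ge10\eps$. If $\p$ is $\eps$-far from $\cP$, then $\Psi(\p)\le9.75\eps$. Every $\p_{V,0,u}$ is $\eps$-far from $\cP$.
\end{claim}
\begin{proof}
If $b_j=1$, then each $(0,v)$ violates half the equations of $\p_{V,b,u}$ at address $j$. So $\mathrm{defect}_j\ge1/(4n)=25\eps$, which gives the first statement. The third follows because $\Psi(\p_{V,0,u})=0$ and $\Psi$ is $1$-Lipschitz in $\dtv$.

Suppose $\mathrm{score}_j(\p)>9.75\eps$. Scale $\p$ by $1-3\eps/4$. Add mass $\eps/4$ to the hint for $j$, and mass $\eps/2$ to the unsatisfiable equation $(j,0,1)$. The result has type (3) and is within $3\eps/4$ of $\p$. If $\mathrm{hint}(\p)>9.75\eps$, put all the new mass on a hint to get type (2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}(a) and (b)]
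The definition of $\Psi$ involves at most $e^{2\ell}$ events. Compare each with a threshold of at most $2/n$, using its frequency in at least $m/2$ samples. For large $\Lambda$, the Chernoff bound shows that, except with probability $e^{-\ell}$, every event whose probability is at least $\eps/20$ from its threshold falls on the correct side.

For (a), use the first half of the stream to store all hints, and the address formed by the first $k$ names if that many appear. Accept if the empirical hint mass exceeds $9.9\eps$. In the second half, store all equations at the stored addresses. Accept if one of these addresses has empirical score above $9.9\eps$, and otherwise reject. The tester can accept as soon as a count passes its threshold. So it stores $O(\ell)$ addresses and $O(\ell)$ equations for each, using $O(\ell^3)=O(k^6)$ bits.

Suppose all comparisons are correct. Then far distributions are rejected by Claim~\ref{clm:gap}, and type (2) is accepted. Type (3) is accepted unless the hint for $j$ is missed, which has probability at most $e^{-\ell}$. Type (1) is accepted unless fewer than $k$ names appear or the first $k$ contain a repeat. This has probability at most $e^{-2k}+k^24^{-k}$. The total error is at most $e^{-k}$.

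For (b), let $\hat\p$ be the empirical distribution of all $m$ samples. Compare $\min\{\Psi(\hat\p),10\eps\}$ with a uniform threshold from $[9.8\eps,9.95\eps]$. Correctness follows from Claim~\ref{clm:gap}.

With the normalization $1/m$ fixed, this statistic is monotone in the set of samples, and deleting one sample changes it by at most $1/m$. Its value is attained on a subset of $O(\ell)$ samples, consisting of hints or of equations at one address. Only deletions from that subset can change it. By the Efron--Stein inequality its variance is $O(\ell/m^2)$. The threshold ranges over an interval of length $\Theta(\ell/m)$. So two runs disagree with probability $O(\ell^{-1/2})=O(1/k)\le\rho$.
\end{proof}

\subsection{Sparse Changes Are Invisible}

The \emph{schedule} of a stream from $\p_{V,b,u}$ records, for each position, the name found there or the address of the equation found there. Its law does not depend on $b$ or $u$.

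\begin{lemma}[Indistinguishability of Sparse Changes]\label{lem:sparse}
Fix a seed and a schedule that splits into $T$ consecutive blocks, each containing every address at most $\ell/2$ times. Let $a(b,u)$ be the acceptance probability of an $M$-bit tester on this schedule. Fix $b$ and let $u$ be uniform. Let $J$ be a random set of addresses, independent of $u$, with $\Pr[j\in J]\le\delta$ for all $j$. Then
\[\E\,|a(b,u)-a(b\oplus\one_J,u)|\lesssim T\big(\sqrt{\delta M}+2^{-k^2}\big).\]
\end{lemma}
\begin{proof}
Given $(J,u)$, consider three processes. The first uses the table $b$, and the second uses $b\oplus\one_J$. In the third, the \emph{noise process}, equations with addresses in $J$ have independent uniform bits $e$, and the others follow $b$.

\emph{One block.} Fix a block and a start state. Let $Z$ list the equations of the block with addresses in $J$. Let $\phi(Z)$ be the entrywise square root of the law of the end state given $Z$. This is a unit vector. The function $\phi$ is the same in all three processes and does not depend on $u_J$.

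Let $P,P',P^\circ$ be the three laws of the end state, and let $\psi,\psi',\psi^\circ$ be the three means of $\phi(Z)$. Let $\iota$ be the mutual information, in nats, between $Z$ and the end state in the first process. Since $\mathrm{KL}(P_1\|P_2)\ge2-2\ip{\sqrt{P_1}}{\sqrt{P_2}}$, we have $\ip{\sqrt P}\psi\ge1-\iota/2$. By Jensen's inequality, $\sqrt{P'}\ge\psi'$ and $\sqrt{P^\circ}\ge\psi^\circ$ entrywise. Hence both $\ip{\sqrt P}{\sqrt{P'}}$ and $\ip{\sqrt P}{\sqrt{P^\circ}}$ are at least $1-\beta$, where
\[\beta=\iota/2+\|\psi-\psi^\circ\|+\|\psi'-\psi^\circ\|.\]
So $P'$ and $P^\circ$ are within total variation distance $\sqrt{2\beta}$ of $P$. The three end states can be coupled to agree except with probability $2\sqrt{2\beta}$.

\emph{The information term.} Fix $u$ and the start state. In the first process, the lists $Z_j$ of equations at the different addresses are independent. Writing $R$ for the end state, the chain rule and independence give
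\[
\iota\le\sum_{j\in J}I(Z_j;R\mid Z_{<j}),\qquad\sum_jI(Z_j;R\mid Z_{<j})\le M.
\]
The first process does not depend on $J$. So $\E\iota\le\delta M$ when $\iota$ is evaluated at the state of the first process.

\emph{The other terms.} Fix $J$, the keys outside $J$ and the start state. Let $r_j\le\ell/2$ be the number of occurrences of $j$ in the block. The likelihood ratio of $Z$ in the first process against the noise process is
\[\mathcal L_u(Z)=\prod_{(j,x,e)\in Z}\big(1+(-1)^{e+\ip x{(b_j,u_j)}}\big).\]
Writing $\E^\circ$ for expectation in the noise process, we have
\[
\E^\circ[(\mathcal L_u-1)(\mathcal L_{u'}-1)]=\prod_{j\in J}\big(1+(2^{r_j}-1)\one_{u_j=u'_j}\big)-1.
\]
This kernel is symmetric and nonnegative. Its average over $u'_J$ is at most
\[\lambda=(1+2^{1-\ell/2})^n-1\le4\cdot2^{-4k^2},\]
so its operator norm on $L^2(u_J)$ is at most $\lambda$. Equivalently, $\E_{u_J}(\E^\circ[f(\mathcal L_u-1)])^2\le\lambda\,\E^\circ f^2$ for all $f$. Summing over the entries of $\phi$ gives $\E_{u_J}\|\psi-\psi^\circ\|^2\le\lambda$. The same bound holds for $\psi'$. The noise process does not depend on $u_J$, so both bounds remain valid at the state of the noise process.

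\emph{Coupling.} Couple the processes block by block as above while they agree, and let them evolve independently afterwards. While they agree, we may evaluate $\iota$ at the state of the first process and the other two terms at the state of the noise process. By Jensen's inequality, the first disagreement occurs in a given block with probability at most $2(\delta M+4\sqrt\lambda)^{1/2}$. Summing over the $T$ blocks proves the lemma.
\end{proof}

\subsection{Lower Bound for the Separating Property}

\begin{proof}[Proof of Theorem~\ref{thm:sep}(c)]
We may assume $C\le k$ and $M\le2^{k/2}$. Cut the stream into $O(C)$ blocks of length $n\ell/16$. By the binomial tail bound, the schedule meets the hypothesis of Lemma~\ref{lem:sparse} except with probability $O(Cne^{-3\ell/8})$. Averaged over schedules, the lemma thus holds with error
\[\err(\delta)=O(C)\big(\sqrt{\delta M}+2^{-k^2}\big).\]

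Draw $V$ and $u$ uniformly, and give each name $y$ an independent standard Gaussian label $g_y$. For a set $Q$ of names and $\theta\in[-\infty,\infty]$, let $b^{Q,\theta}$ be the indicator of the addresses $(y_1,\dots,y_k)$ made of distinct names from $Q$ with $\sum_i(g_{y_i}+\theta)>0$. The hard instance is $\p_{V,b^{V,\theta},u}$. It belongs to $\cP$ at $\theta=\infty$ and is $\eps$-far from $\cP$ at $\theta=-\infty$.

\emph{Step 1: unseen names do not matter.} A \emph{local run} draws its schedule as usual but uses the table $b^{Q,\theta}$, where $Q$ is the set of names in that schedule. Condition on the schedule and the labels. Then $b^{Q,\theta}$ is fixed, and $V$ is a uniform superset of $Q$ of size $4^k$. The two tables differ only at addresses containing a name from $V\setminus Q$. So they differ at any given address with probability at most $4^k/8^k=2^{-k}$.

By Lemma~\ref{lem:sparse}, the acceptance probabilities of the real and local runs, as functions of $(r,V,g,u)$, differ on average by at most $\err(2^{-k})=2^{-\Omega(k)}$. Their disagreement probabilities differ on average by at most twice as much.

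An \emph{ideal run} is a local run whose names are uniform in $[8^k]$ and whose labels are drawn afresh. Let $f(\theta)$ be its acceptance probability given $(r,u)$. Compare two local runs sharing $(r,V,g,u)$ with two ideal runs sharing only $(r,u)$. Given the positions of the names, and given that no name repeats across the two streams, the experiments have the same law. In either experiment a repeat has probability $O(C^2k^24^{-k})$. Replicability and correctness therefore give
\begin{equation}\label{eq:ideal}
\E[2f(\theta)(1-f(\theta))]\le2\rho\quad\text{for all }\theta,\qquad\E[f(\infty)-f(-\infty)]\ge0.32.
\end{equation}

\emph{Step 2: the transition window is narrow.} Choose $\delta=\Theta(1/(C^2M))$ with $\delta\le1/2$ and $\err(\delta)\le0.01$. Let $\theta_0=\sqrt{2\ln(1/\delta)/k}$. Given the schedule, the tables $b^{Q,\pm\infty}$ are fixed. By the Gaussian tail bound, $b^{Q,\pm\theta_0}$ differs from $b^{Q,\pm\infty}$ at any given address with probability at most $e^{-k\theta_0^2/2}=\delta$. Lemma~\ref{lem:sparse} and \eqref{eq:ideal} now give
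\begin{equation}\label{eq:window}
\E[f(\theta_0)-f(-\theta_0)]\ge0.3.
\end{equation}

\emph{Step 3: the transition cannot be abrupt.} In an ideal run, $\theta$ enters only through the variables $g_y+\theta$ with $y\in Q$. Changing $\theta$ by $t$ moves their joint law by at most $|t|\sqrt{|Q|}$ in total variation. Since $\E|Q|\le\Lambda Ck$, the function $f$ is $H$-Lipschitz with $H=\sqrt{\Lambda Ck}$.

The integral of $2a(1-a)$ over a subinterval of $[0,1]$ of length $s$ is at least $s^2/3$. Therefore
\[
\int_{-\theta_0}^{\theta_0}2f(1-f)\,d\theta\ge\frac1H\int_{-\theta_0}^{\theta_0}2f(1-f)|f'|\,d\theta\ge\frac{(f(\theta_0)-f(-\theta_0))^2}{3H}.
\]
Take expectations and use \eqref{eq:ideal} and \eqref{eq:window}. We get $4\theta_0\rho\ge0.03/H$, that is, $C\ln(1/\delta)\gtrsim\rho^{-2}$. Since $\ln(1/\delta)=O(\log(kM))$, this proves Theorem~\ref{thm:sep}.
\end{proof}

\end{document}
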